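# A generalisation error bound for the whole ROC curve from the AUC alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalisation error bounds for the AUC compare the areas under the empirical and the true ROC curves. Since the curves may cross, a small difference of areas could hide large errors of opposite signs. We show that this does not happen uniformly over a class of scoring functions. For every class and every distribution, the largest area by which an empirical curve exceeds the true one equals the largest overestimation of the AUC, up to an additive term of order $\sqrt{(n+m)/nm}$ for $n$ positive and $m$ negative instances. This term does not depend on the class, and its order is optimal. The same theorem shows that the training curve of any AUC maximiser lies above its true curve, except on an area of that order. We also prove that the AUC Rademacher average of Usunier, Amini and Gallinari bounds the whole area between the curves, with the optimal factor one. The main tool is a contraction principle that is uniform over the contraction and loses no multiplicative constant. With three classes, the phenomenon disappears.

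## 1. Introduction

In bipartite ranking, a scoring function is often selected for its Area Under the ROC Curve (AUC) and then used on only a part of that curve. A search engine displays the top of its list, and a screening test operates in a range of false positive rates that may be chosen after training. It is therefore useful to know what a guarantee on the AUC says about the curve itself.

Let $S$ be a training set of $n$ positive and $m$ negative instances. For a scoring function $f$, let $\hat A_f$ and $A_f$ be the regions of the unit square under its empirical and true ROC curves. Their areas $|\hat A_f|$ and $|A_f|$ are the empirical and the true AUC. Usunier et al. (2005) introduced a Rademacher average, computable from $S$, which bounds

$$G^+=\sup_{f\in\mathcal F}\big(|\hat A_f|-|A_f|\big)=\sup_{f\in\mathcal F}\big(|\hat A_f\setminus A_f|-|A_f\setminus \hat A_f|\big).\tag{1}$$

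In this paper, we ask how much overfitting the subtraction in (1) can hide. Can a rich class overfit one part of the curve, lose as much on another part, and so appear to generalise? Can an algorithm which maximises the AUC obtain its gain through such an exchange?

We answer both questions in the negative. Put

$$\kappa=\sqrt{\frac{n+m}{nm}}.$$

Deleting the term $|A_f\setminus\hat A_f|$ from (1) increases the supremum by only $O(\kappa)$. Moreover, every maximiser $\hat f$ of the empirical AUC, penalised or not, satisfies $|A_{\hat f}\setminus \hat A_{\hat f}|=O(\kappa)$. Neither statement involves the complexity of $\mathcal F$, and both hold even for classes on which learning is inconsistent.

Section 2 discusses earlier work. Section 3 proves the main result, section 4 gives a data-dependent bound on the area between the curves, and section 5 shows in which respects the results cannot be improved.

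## 2. Related work

Uniform bounds for the AUC were obtained from combinatorial parameters by Freund et al. (2003) and Agarwal et al. (2005), from Rademacher averages by Usunier et al. (2005), and from $U$-processes by Clémençon et al. (2008). Other summaries of the curve have received separate analyses. Narasimhan and Agarwal (2016) treat the partial AUC through the VC dimension. Maurer and Pontil (2020) treat areas with Lipschitz weights through Gaussian or Rademacher averages. Clémençon et al. (2021) treat smooth rank statistics over VC classes. These works bound each criterion by a complexity of the class. We compare the error on the curve directly with the error on the AUC, whatever the size of the latter. To our knowledge, this comparison has not been considered.

Our proofs require a contraction principle in which the Lipschitz function is chosen after the data are seen. For a class $\mathcal G$ with values in $[0,1]$, let $R_n(\mathcal G)$ be its normalised Rademacher average. Golowich et al. (2018) bounded the average of all 1-Lipschitz transforms of $\mathcal G$ vanishing at 0 by $C(\ln^{3/2}(n)R_n(\mathcal G)+n^{-1/2})$. Chu and Raginsky (2023, Proposition 2) improved this to $C(R_n(\mathcal G)+n^{-1/2})$, using the Bednorz–Latała theorem. Boedihardjo (2024) and Bartl and Mendelson (2022) proved related bounds for the Wasserstein distances between empirical and true marginals.

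The inequality of Chu and Raginsky is the closest to ours, and it would give theorem 6 up to an unspecified factor. It cannot give theorem 1, because any factor larger than one, including the factor lost in symmetrisation, leaves a remainder proportional to the complexity of the class. We obtain the factor one. For non-decreasing transforms, we also obtain it for the empirical process itself, without symmetrisation.

Our argument proceeds one coordinate at a time, like the classical proofs for a fixed contraction (Ledoux & Talagrand, 1991; Meir & Zhang, 2003). The idea of replacing each coordinate by a richer random process comes from Maurer (2016). The new ingredient is the sparse multiscale process used as the replacement.

## 3. A bound without a complexity term

### 3.1. Notations and definitions

The sample $S=(x_1,\dots,x_n,x'_1,\dots,x'_m)$ has law $\mathcal D_1^n\times\mathcal D_{-1}^m$, where $\mathcal D_1$ and $\mathcal D_{-1}$ are arbitrary distributions on $\mathcal X$. The class $\mathcal F$ consists of measurable real functions, and we take it countable to avoid measurability questions. We write $\mu_f,\lambda_f$ for the laws of $f$ under $\mathcal D_1,\mathcal D_{-1}$, and $\hat\mu_f,\hat\lambda_f$ for their empirical versions.

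For a law $\mu$ on $\mathbb R$, $t\in\mathbb R$ and $u\in[0,1]$, let $\bar\mu(t,u)=\mu((t,\infty))+u\mu(\{t\})$. The ROC curve of $(\mu,\lambda)$ is traced by the points $(\bar\lambda(t,u),\bar\mu(t,u))$, so ties are interpolated linearly. The region under it and its area are

$$A(\mu,\lambda)=\bigcup_{t,u}\,[\bar\lambda(t,u),1]\times[0,\bar\mu(t,u)],\qquad a(\mu,\lambda)=|A(\mu,\lambda)|.$$

Thus $A_f=A(\mu_f,\lambda_f)$ and $\hat A_f=A(\hat\mu_f,\hat\lambda_f)$. Along with $G^+$, we use $G^-=\sup_f(|A_f|-|\hat A_f|)$.

The mid-rank of a score $s$ is $r_\lambda(s)=\lambda((-\infty,s))+\frac12\lambda(\{s\})$. We write $J\sim\lambda$ for the random half-line equal to $(T,\infty)$ or $[T,\infty)$, with probability $1/2$ each, where $T$ has law $\lambda$. For a finite signed measure $\xi$, put

$$\|\xi\|_\lambda=\mathbb E_{J\sim\lambda}|\xi(J)|.$$

This is a seminorm in $\xi$, and it is linear in $\lambda$.

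The laws $\mu\vee\mu'$ and $\mu\wedge\mu'$ give each upper half-line $J$ the masses $\max(\mu(J),\mu'(J))$ and $\min(\mu(J),\mu'(J))$. Finally, $\mathcal H$ is the set of 1-Lipschitz functions $h:[0,1]\to\mathbb R$ with $h(0)=0$, and $\mathcal H^\uparrow$ is the subset of non-decreasing ones.

We use the inequality of McDiarmid (1989) in the following form. If changing the $i$-th of several independent variables changes a function of them by at most $c_i$, then with probability at least $1-\delta$ the function exceeds its mean by at most $\sqrt{\frac12\ln(1/\delta)\sum_ic_i^2}$.

### 3.2. Main result

**Theorem 1.** *Let $c:\mathcal F\to\mathbb R$ be bounded above and not depend on $S$. Then*

$$\mathbb E\sup_{f\in\mathcal F}\big[c(f)+|\hat A_f\cup A_f|\big]\le\mathbb E\sup_{f\in\mathcal F}\big[c(f)+|\hat A_f|\big]+280\,\kappa.\tag{2}$$

*Moreover, with $\epsilon_\delta=\big(280+\sqrt{2\ln(1/\delta)}\big)\kappa$, we have with probability at least $1-\delta$:*

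$$\sup_{f\in\mathcal F}\big[c(f)+|\hat A_f\cup A_f|\big]\le\sup_{f\in\mathcal F}\big[c(f)+|\hat A_f|\big]+\epsilon_\delta.\tag{3}$$

*Proof.* By monotone convergence, it suffices to prove (2) for finite $\mathcal F$. The definition of $A(\mu,\lambda)$ gives

$$\hat A_f\cup A_f\subset A(\hat\mu_f\vee\mu_f,\ \hat\lambda_f\wedge\lambda_f).\tag{4}$$

We will remove first $\mu_f$ and then $\lambda_f$ from the right hand side. The first lemma, proved in Appendix A, expresses areas through Lipschitz functions of the ranks. Its last part is a form of Kantorovich–Rubinstein duality on the line.

**Lemma 2.** *For laws $\mu,\mu',\lambda,\lambda'$ and a finite signed measure $\xi$ on $\mathbb R$:*

1. $a(\mu,\lambda)=\mathbb E_{J\sim\lambda}\,\mu(J)=\int r_\lambda\,d\mu$.
2. $|A(\mu,\lambda)\triangle A(\mu',\lambda)|\le\|\mu-\mu'\|_\lambda$ *and* $|A(\mu,\lambda)\triangle A(\mu,\lambda')|\le\|\lambda-\lambda'\|_\mu$.
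3. $\mathbb E_{J\sim\lambda}[\xi(J)]_+=\sup_{h\in\mathcal H^\uparrow}\int h(r_\lambda)\,d\xi$ *and* $\|\xi\|_\lambda=\sup_{h\in\mathcal H}\int h(r_\lambda)\,d\xi$.

The second lemma is the contraction principle. It is the core of the argument, and its proof is in Appendix B.

**Lemma 3.** *Let $b_1,\dots,b_M$ be independent Bernoulli variables with mean $p\in(0,\frac12]$. Let $\Theta$ be finite, $c:\Theta\to\mathbb R$ and $t_i:\Theta\to[0,1]$. Then*

$$\mathbb E\sup_{\theta,\ h\in\mathcal H^\uparrow}\Big[c(\theta)+\sum_{i=1}^M(b_i-p)h(t_i(\theta))\Big]\le\mathbb E\max_\theta\Big[c(\theta)+\sum_{i=1}^M(b_i-p)t_i(\theta)\Big]+195(1-p)\sqrt{pM}.$$

*If $p=\frac12$, the same holds with $\mathcal H$ in place of $\mathcal H^\uparrow$. In particular, it holds for $\mathcal H$ with Rademacher variables in place of the $b_i-p$ and with remainder $138\sqrt M$.*

Letting $p$ tend to zero transfers this inequality to empirical processes.

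**Lemma 4.** *Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Let $\Theta$ be finite, $c:\Theta\to\mathbb R$, and let $g_\theta:\mathcal X\to[0,1]$ be measurable. Then*

$$\mathbb E\sup_{\theta,\ h\in\mathcal H^\uparrow}\big[c(\theta)+(P_n-P)(h\circ g_\theta)\big]\le\mathbb E\max_\theta\big[c(\theta)+(P_n-P)g_\theta\big]+\frac{196}{\sqrt n}.$$

*Proof (of lemma 4).* Let $z_1,z_2,\dots$ be independent with law $P$. For $\mathcal K=\mathcal H^\uparrow$ or $\mathcal K=\{\mathrm{id}\}$, define

$$L_{\mathcal K}(k)=\mathbb E\sup_{\theta,\ h\in\mathcal K}\Big[nc(\theta)+\sum_{i\le k}h(g_\theta(z_i))-nP(h\circ g_\theta)\Big].$$

The summands lie in $[0,1]$, so $0\le L_{\mathcal K}(k+1)-L_{\mathcal K}(k)\le1$. Take $M\ge2n$, $p=n/M$, variables $b_i$ as in lemma 3 independent of the $z_i$, and $N=\sum_{i\le M}b_i$. Then

$$L_{\mathcal H^\uparrow}(n)-L_{\{\mathrm{id}\}}(n)\le\mathbb EL_{\mathcal H^\uparrow}(N)-\mathbb EL_{\{\mathrm{id}\}}(N)+\mathbb E|N-n|,$$

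and $\mathbb E|N-n|\le\sqrt n$. Given the $b_i$, the points with $b_i=1$ are $N$ independent draws from $P$. Hence $\mathbb EL_{\mathcal K}(N)$ differs from

$$\mathbb E\sup_{\theta,\ h\in\mathcal K}\Big[nc(\theta)+\sum_{i\le M}(b_i-p)h(g_\theta(z_i))\Big]$$

by at most

$$n\,\mathbb E\sup_{\theta,h}|(P_M-P)(h\circ g_\theta)|\le n\sum_\theta\int_0^1\mathbb E|(P_M-P)\{g_\theta>v\}|\,dv\le\frac{n|\Theta|}{2\sqrt M}.$$

Applying lemma 3 conditionally on the $z_i$, we obtain $L_{\mathcal H^\uparrow}(n)-L_{\{\mathrm{id}\}}(n)\le196\sqrt n+n|\Theta|/\sqrt M$. Let $M\to\infty$ and divide by $n$. □

We return to theorem 1. Let $(\tau_f)_{f\in\mathcal F}$ be fixed laws on $\mathbb R$. By parts 1 and 3 of lemma 2,

$$a(\hat\mu_f\vee\mu_f,\tau_f)=a(\mu_f,\tau_f)+\sup_{h\in\mathcal H^\uparrow}\int h(r_{\tau_f})\,d(\hat\mu_f-\mu_f).$$

If the supremum is replaced by the choice $h=\mathrm{id}$, the right hand side becomes $a(\hat\mu_f,\tau_f)$. Lemma 4, with $g_f=r_{\tau_f}\circ f$ and offset $c(f)+a(\mu_f,\tau_f)$, therefore gives

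$$\mathbb E\max_f\big[c(f)+a(\hat\mu_f\vee\mu_f,\tau_f)\big]\le\mathbb E\max_f\big[c(f)+a(\hat\mu_f,\tau_f)\big]+\frac{196}{\sqrt n}.\tag{5}$$

The area $a$ is unchanged when we negate the scores and exchange the two classes. Negation exchanges $\vee$ and $\wedge$, so we also have

$$\mathbb E\max_f\big[c(f)+a(\tau_f,\hat\lambda_f\wedge\lambda_f)\big]\le\mathbb E\max_f\big[c(f)+a(\tau_f,\hat\lambda_f)\big]+\frac{196}{\sqrt m}.\tag{6}$$

Starting from (4), apply (5) conditionally on the negative instances, with $\tau_f=\hat\lambda_f\wedge\lambda_f$. Then apply (6) conditionally on the positive instances, with $\tau_f=\hat\mu_f$. Since $n^{-1/2}+m^{-1/2}\le\sqrt2\kappa$ and $196\sqrt2<280$, this proves (2).

By part 2 of lemma 2, replacing one positive instance changes each $\hat A_f$ on an area of at most $1/n$. For a negative instance, the area is at most $1/m$. The difference of the two suprema in (3) thus has bounded differences $2/n$ and $2/m$, and McDiarmid's inequality gives (3). □

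### 3.3. Consequences

Different choices of $c$ answer the two questions of the introduction.

**Corollary 5.** *The following hold for every class and every pair of distributions.*

*(a) With probability at least $1-\delta$,*

$$G^+\le\sup_f|\hat A_f\setminus A_f|\le G^++\epsilon_\delta.$$

*(b) With probability at least $1-2\delta$,*

$$\max(G^+,G^-)\le\sup_f|\hat A_f\triangle A_f|\le G^++G^-+2\epsilon_\delta.$$

*(c) Fix a penalty $\Omega:\mathcal F\to[0,\infty)$ and let*

$$\eta(f)=\sup_{g\in\mathcal F}\big[|\hat A_g|-\Omega(g)\big]-\big[|\hat A_f|-\Omega(f)\big]$$

*be the optimisation error of $f$ on the training set. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$|A_f\setminus\hat A_f|\le\eta(f)+\epsilon_\delta\qquad\text{and}\qquad|\hat A_f\triangle A_f|\le|\hat A_f|-|A_f|+2\eta(f)+2\epsilon_\delta.$$

*Proof.* The lower bounds are immediate. For (a), take $c(f)=-|A_f|$ in (3).

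Replacing $f$ by $-f$ turns both curves by a half-turn about the centre of the square, which exchanges the regions above and below them. So (a) applied to $-\mathcal F$ gives $\sup_f|A_f\setminus\hat A_f|\le G^-+\epsilon_\delta$, and (b) follows.

For (c), take $c=-\Omega$ and use the identities $|\hat A\cup A|=|\hat A|+|A\setminus\hat A|$ and $|\hat A\triangle A|=|\hat A|-|A|+2|A\setminus\hat A|$. □

To interpret (c), consider any criterion $\iint_{A_f}\omega$ with a weight $\omega:[0,1]^2\to[0,1]$. Unnormalised partial AUCs are of this form, whether one rate or both are restricted. On the event in (c), every exact maximiser $\hat f$ satisfies

$$-\epsilon_\delta\le\iint_{\hat A_{\hat f}}\omega-\iint_{A_{\hat f}}\omega\le|\hat A_{\hat f}|-|A_{\hat f}|+\epsilon_\delta$$

for all $\omega$ simultaneously. Up to $\epsilon_\delta$, maximising the AUC makes every such criterion optimistic, and none more optimistic than the AUC itself.

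## 4. Bounding the area between the curves from the data

The quantities $G^\pm$ depend on the unknown distributions. We now replace them by the average of Usunier et al. (2005). Let $Q_f(x,x')=I_{f(x)<f(x')}+\frac12I_{f(x)=f(x')}$, let $\sigma_i,\nu_j$ be independent Rademacher variables, and put

$$Z=4\sup_{f\in\mathcal F}\frac1{nm}\sum_{i=1}^n\sum_{j=1}^m\frac{\sigma_i+\nu_j}2Q_f(x_i,x'_j),\qquad\hat R^{AUC}_{n,m}=\mathbb E_{\sigma,\nu}Z,\qquad R^{AUC}_{n,m}=\mathbb EZ.$$

Their symmetrisation argument gives $\mathbb EG^+\le R^{AUC}_{n,m}$, and likewise for $G^-$. Inserting this in corollary 5(b) would cost a factor two, which the next theorem avoids.

**Theorem 6.** *We have $\mathbb E\sup_f|\hat A_f\triangle A_f|\le R^{AUC}_{n,m}+400\kappa$. With probability at least $1-\delta$, all $f\in\mathcal F$ satisfy*

$$|\hat A_f\triangle A_f|\le\hat R^{AUC}_{n,m}+400\sqrt{\frac{n+m}{nm}}+5\sqrt{\frac{n+m}{2nm}\ln(1/\delta)}.$$

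*The same holds with $Z$ in place of $\hat R^{AUC}_{n,m}$, the probability being over $S$ and one draw of the signs.*

*Proof.* For the expectation bound we may take $\mathcal F$ finite. We omit the index $f$ on the measures. One can pass from $(\hat\mu,\hat\lambda)$ to $(\mu,\lambda)$ by changing either argument first. Adding the two bounds given by lemma 2,

$$2|\hat A_f\triangle A_f|\le\|\hat\mu-\mu\|_{\hat\lambda}+\|\hat\mu-\mu\|_\lambda+\|\hat\lambda-\lambda\|_{\hat\mu}+\|\hat\lambda-\lambda\|_\mu.$$

Let $\tilde\mu,\tilde\lambda$ come from an independent copy $\tilde S$ of $S$. The measures $\tilde\mu$ and $\tilde\lambda$ are independent, and $\|\xi\|_\lambda$ is convex in $\xi$ and linear in $\lambda$. Jensen's inequality therefore gives

$$2\,\mathbb E\sup_f|\hat A_f\triangle A_f|\le\mathbb E\sup_f\Big[\|\hat\mu-\tilde\mu\|_{\hat\lambda}+\|\hat\mu-\tilde\mu\|_{\tilde\lambda}+\|\hat\lambda-\tilde\lambda\|_{\hat\mu}+\|\hat\lambda-\tilde\lambda\|_{\tilde\mu}\Big].$$

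Following Usunier et al. (2005), exchange $x_i$ with its copy when $\sigma_i=-1$, and $x'_j$ with its copy when $\nu_j=-1$. This preserves the law of $(S,\tilde S)$. It also preserves the seminorms $\|\cdot\|_{\hat\lambda}+\|\cdot\|_{\tilde\lambda}$ and $\|\cdot\|_{\hat\mu}+\|\cdot\|_{\tilde\mu}$. It turns $\hat\mu-\tilde\mu$ into $\hat\mu^\sigma-\tilde\mu^\sigma$, where $\hat\mu^\sigma=\frac1n\sum_i\sigma_i\delta_{f(x_i)}$, and similarly for the negative instances.

The triangle inequality then produces eight terms. Group them in four pairs, one for each choice of a positive and a negative sample. The suprema of the four pairs have the same law, so

$$\mathbb E\sup_f|\hat A_f\triangle A_f|\le2\,\mathbb E\sup_f\big[\|\hat\mu^\sigma\|_{\hat\lambda}+\|\hat\lambda^\nu\|_{\hat\mu}\big].\tag{7}$$

Define

$$u_i(f)=r_{\hat\lambda}(f(x_i))=1-\frac1m\sum_jQ_f(x_i,x'_j),\qquad v_j(f)=r_{\hat\mu}(f(x'_j))=\frac1n\sum_iQ_f(x_i,x'_j).$$

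By part 3 of lemma 2, the bracket in (7) equals

$$\sup_{h\in\mathcal H}\frac1n\sum_i\sigma_ih(u_i(f))+\sup_{h\in\mathcal H}\frac1m\sum_j\nu_jh(v_j(f)).$$

Fix $S$ and apply lemma 3 first to $\sigma$ and then to $\nu$, each time treating the other term as the offset. The right hand side of (7) is then at most

$$2\,\mathbb E\sup_f\Big[\frac1n\sum_i\sigma_iu_i(f)+\frac1m\sum_j\nu_jv_j(f)\Big]+276\big(n^{-1/2}+m^{-1/2}\big).$$

After discarding the centred term $\frac1n\sum_i\sigma_i$ and changing $\sigma$ into $-\sigma$, the first term is exactly $R^{AUC}_{n,m}$. The second is at most $400\kappa$.

For fixed $\nu_j$, the number $\frac{\sigma_i+\nu_j}2Q_f(x_i,x'_j)$ lies between $0$ and $\nu_j$. Changing the pair $(x_i,\sigma_i)$ therefore changes $Z$ by at most $4/n$, and changes $\sup_f|\hat A_f\triangle A_f|-Z$ by at most $5/n$. For $(x'_j,\nu_j)$ the bound is $5/m$. These bounds persist after averaging over the signs, and McDiarmid's inequality gives both probability statements. □

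Only pairs with $\sigma_i=\nu_j$ contribute to $Z$. It is thus enough to split the training set once at random and to maximise, over $\mathcal F$, the difference between the numbers of misranked pairs in the two parts. This single value bounds the error of every ROC curve in the class.

## 5. Limits of the results

In the examples below the classes have disjoint supports, so that their scores can be specified separately. A *simple set* is a finite union of subintervals of $[0,1]$ with rational endpoints. Limits are in probability.

**The order of the remainder.** Suppose $n\le m$, the other case being symmetric. Take a single function that scores all negatives $0$ and scores positives $\pm1$ with equal probabilities. Khintchine's inequality, $\mathbb E|\sum_{i\le n}\sigma_i|\ge\sqrt{n/2}$, gives

$$\mathbb E|\hat A_f\cup A_f|-\mathbb E|\hat A_f|=\frac1{4n}\mathbb E\Big|\sum_{i\le n}\sigma_i\Big|\ge\frac\kappa8.$$

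The remainder in (2) is therefore optimal up to its numerical constant, for all $n$ and $m$.

**The leading factors.** Let the negatives score $\pm1$ with equal probabilities, and let the positives be uniform on $[0,1]$. For each simple set $B$ of length at most $1/n$, let $f_B$ score a positive instance $2$ on $B\cap[0,\frac12]$, $-2$ on $B\cap(\frac12,1]$, and $0$ elsewhere.

All the true regions tend to $[\frac12,1]\times[0,1]$, while $B$ can select any subset of the positive sample. As $n,m\to\infty$, we get $G^+\to\frac14$, $G^-\to\frac14$ and $\sup_f|\hat A_f\triangle A_f|\to\frac12$. Each $u_i$ can be chosen freely between two values whose distance tends to $\frac12$, and $v_j$ depends only on which of the two scores $x'_j$ has. Hence $R^{AUC}_{n,m}\to\frac12$. None of the coefficients of $G^+$, $G^-$ and $R^{AUC}_{n,m}$ in the upper bounds of corollary 5(b) and theorem 6 can be lowered.

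**Area cannot be replaced by distance.** In the same example, let the negatives score $1$ with probability $\gamma<\frac12$, and require $B\subset[0,\gamma]$. Then $G^+\to\gamma^2$ and $G^-\to0$. Yet in the limit an empirical curve passes through $(0,\gamma)$, which is at distance $\gamma$ from the true curve.

**Three classes.** With three ordered classes, a pair of thresholds gives three rates of correct classification. The solid under the ROC surface consists of the points of the unit cube dominated by such a triple, and its volume replaces the AUC.

Let class 1 score $0$ or $3$, and let class 3 score $2$ or $5$, with equal probabilities. Let class 2 be uniform on $[0,1]$, with score $1$ on $B$ and $4$ elsewhere, where $B$ ranges over the simple sets of length $\frac12$. Draw $n$ instances from each class. Let $\alpha,\pi,\beta$ be the observed proportions of the scores $0,1,5$ in classes $1,2,3$. Up to a null set, the empirical solid is

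$$\big([0,\alpha]\times[0,1]\times[0,\beta]\big)\cup\big([0,\alpha]\times[0,\pi]\times[0,1]\big)\cup\big([0,1]\times[0,1-\pi]\times[0,\beta]\big).$$

Its volume is $\pi\alpha+(1-\pi)\beta$, and the true solid corresponds to $\alpha=\pi=\beta=\frac12$. The error on the volume is at most $\max(|\alpha-\frac12|,|\beta-\frac12|)$, which is of order $n^{-1/2}$ uniformly in $B$.

However, both $\pi=0$ and $\pi=1$ are attainable, and every maximiser of the empirical volume has $\pi\in\{0,1\}$ unless $\alpha=\beta$. For such a maximiser, the two set differences between the empirical and the true solid each have volume tending to $\frac18$. All three parts of corollary 5 therefore fail with three classes.

## 6. Conclusion and perspectives

We have shown that, in bipartite ranking, the uniform generalisation error of the AUC already accounts for the error on the whole ROC curve, measured in area. What it misses is of the order of the sampling error of one fixed function. Any bound on $G^+$ and $G^-$, however it is obtained, thus extends to the area between the curves and to all partial and weighted areas.

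The constants 280 and 400 were not optimised, and they make the bounds numerically informative only for large samples. The best constant in (2) lies between $1/8$ and $280$. Also, corollary 5(c) covers an algorithm which minimises a surrogate loss only through its optimisation error $\eta$ for the exact AUC. It would be useful to know which surrogates allow this term to be removed.

## Appendix A: proof of lemma 2

Let $T\sim\lambda$, and let $U$ be independent and uniform on $[0,1]$. By the randomised probability integral transform, $\bar\lambda(T,U)$ is uniform on $[0,1]$.

The ROC curve is monotone, so at most countably many abscissas carry more than one of its points. Almost surely, the vertical section of $A(\mu,\lambda)$ at $\bar\lambda(T,U)$ therefore has length

$$\bar\mu(T,U)=(1-U)\,\mu((T,\infty))+U\mu([T,\infty)).$$

Taking expectations gives the first equality of part 1, and Fubini's theorem gives the second. In the same way,

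$$|A(\mu,\lambda)\triangle A(\mu',\lambda)|=\mathbb E|\bar\mu(T,U)-\bar\mu'(T,U)|\le\|\mu-\mu'\|_\lambda.$$

Horizontal sections give the other inequality of part 2.

For part 3, put $V=1-\bar\lambda(T,U)$. Realise $J\sim\lambda$ as $[T,\infty)$ if $U\ge\frac12$, and as $(T,\infty)$ otherwise. We have $r_\lambda(s)\le V$ for $s<T$, $r_\lambda(s)\ge V$ for $s>T$, and $r_\lambda(T)-V=(U-\frac12)\lambda(\{T\})$. Hence

$$\{r_\lambda>V\}\subset J\subset\{r_\lambda\ge V\}.$$

The set $\{r_\lambda=v\}$ is $|\xi|$-null for all but countably many $v$, and $V$ is uniform. So $\xi(J)=\xi\{r_\lambda>V\}$ almost surely. On the other hand, every $h\in\mathcal H$ satisfies

$$\int h(r_\lambda)\,d\xi=\int_0^1h'(v)\,\xi\{r_\lambda>v\}\,dv.$$

Maximising over derivatives with values in $[0,1]$, or in $[-1,1]$, gives the two identities. □

## Appendix B: proof of lemma 3

Put $q=1-p$. We treat together the *monotone case* (functions in $\mathcal H^\uparrow$, any $p\le\frac12$) and the *symmetric case* (functions in $\mathcal H$, $p=\frac12$). Both sets of functions are compact, and $(b_i)$ takes finitely many values. We may therefore restrict $h$ to a finite set $H$ containing a maximiser for each value.

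We will construct independent copies $Y_i$ of a centred process $Y$ indexed by $H$, with two properties. Replacing $(b_i-p)h(t_i(\theta))$ by $(b_i-p)t_i(\theta)+Y_i(h)$ does not decrease the expected maximum, and $\mathbb E\max_h\sum_iY_i(h)\le195q\sqrt{pM}$. After all $M$ replacements the maxima over $\theta$ and over $h$ separate, which proves the lemma.

**Step 1: the process.** For integers $j,k\ge0$, define the code of $h$ by

$$\pi_{jk}(h)=\Big(\big\lfloor2^{j+k}h(s2^{-j})\big\rfloor\Big)_{s=0,\dots,2^j}.$$

The first entry is $0$, and consecutive entries differ by at most $2^k$. There are thus at most $(2^{k+1}+1)^{2^j}$ codes.

Take a Bernoulli variable $\zeta_{jk}$ with mean $2p2^{-k}$, and a Rademacher variable $\varepsilon_{jk}(\pi)$ for each code $\pi$. All these variables are independent, and independent of the $b_i$. Set

$$Y(h)=5q\sum_{j,k\ge0}2^{-j}\,\zeta_{jk}\,\varepsilon_{jk}(\pi_{jk}(h)).$$

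The series converges absolutely, almost surely and in $L^1$.

**Step 2: its size.** The expected maximum of $K$ sums, each of $L$ independent Rademacher variables, is at most $\sqrt{2L\ln K}$ (Massart, 2000). Apply this to each $(j,k)$, conditionally on the $M$ copies of $\zeta_{jk}$, whose sum has mean $2pM2^{-k}$. With Jensen's inequality and $2^{k+1}+1\le3\cdot2^k$, we obtain

$$\begin{aligned}\mathbb E\max_h\sum_{i=1}^MY_i(h)&\le10q\sqrt{pM}\sum_{j,k\ge0}2^{-(j+k)/2}\sqrt{\ln3+k\ln2}\\&\le10q\sqrt{pM}\,(2+\sqrt2)^2\sqrt{\ln3+(1+\sqrt2)\ln2}\\&\le195q\sqrt{pM}.\end{aligned}$$

The second line uses the concavity of the square root: the weights $2^{-k/2}$ have sum $2+\sqrt2$, and once normalised they give $k$ the mean $1+\sqrt2$.

**Step 3: reduction of one replacement to two points.** Fix $i$, write $b=b_i$ and $Y=Y_i$, and condition on all variables with another index. Let $\Phi(\theta,h)$ be the sum of $c(\theta)$ and of the other terms, whether already replaced or not.

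Let $(\theta_1,h_1)$ and $(\theta_0,h_0)$ maximise $\Phi(\theta,h)+(b-p)h(t_i(\theta))$ for $b=1$ and $b=0$ respectively. Write $\Phi_1,\Phi_0$ for the corresponding values of $\Phi$, and put $s_1=t_i(\theta_1)$, $s_0=t_i(\theta_0)$. Before the replacement, the expected maximum is

$$p\Phi_1+q\Phi_0+pq\big(h_1(s_1)-h_0(s_0)\big).$$

Let $\chi$ be any random variable in $[0,1]$ with mean $p$. After the replacement, the maximum is at least the average of the values at these two points, with weights $\chi$ and $1-\chi$. Since $b-p$ and $Y$ are centred, its expectation is at least $p\Phi_1+q\Phi_0+\mathbb E[\chi W]$, where

$$W=(b-p)(s_1-s_0)+Y(h_1)-Y(h_0).$$

It remains to find such a $\chi$ with

$$\mathbb E[\chi W]\ge pq\big(h_1(s_1)-h_0(s_0)\big).\tag{8}$$

**Step 4: a first choice of weight.** Define a variable $\chi_0$ and an interval $I\subset[0,1]$ as follows.

- If $s_1\ge s_0$, take $\chi_0=b$ and $I=[s_0,s_1]$.
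- If $s_1<s_0$ in the monotone case, take $\chi_0=p$ and $I=\{s_1\}$.
- If $s_1<s_0$ in the symmetric case, take $\chi_0=1-b$ and $I=[s_1,s_0]$.

Let $d$ be the length of $I$, and let $e=h_1(s_1)-h_0(s_0)-d$. In all three cases,

$$\mathbb E\chi_0=p,\qquad\mathbb E[\chi_0(b-p)(s_1-s_0)]=pqd,\qquad h_1-h_0\ge e\ \text{ on }I.$$

In the first and third cases, the last inequality holds because both functions are 1-Lipschitz and $|z-s_1|+|z-s_0|=d$ for $z\in I$. In the second, it holds because $h_0(s_1)\le h_0(s_0)$.

The right hand side of (8) is $pq(d+e)$. If $e\le0$, the choice $\chi=\chi_0$ therefore suffices.

**Step 5: the case $e>0$.** The function $h_1-h_0$ is 2-Lipschitz and vanishes at $0$. Hence $\min I\ge e/2$, and so $d+e/2\le1$. Choose $j,k\ge0$ such that

$$2^{-j}\le d+\frac e2<2^{1-j},\qquad2^{-j-k}\le\frac e2<2^{1-j-k}.$$

Extend $I$ by $e/4$ on each side. The extended interval lies in $(0,\infty)$ and has length at least $2^{-j}$. It therefore contains a multiple $z$ of $2^{-j}$ in $[0,1]$, where we take $z=1$ if it reaches $1$. At this point,

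$$h_1(z)-h_0(z)\ge e/2\ge2^{-j-k},$$

so $\pi_{jk}(h_1)\ne\pi_{jk}(h_0)$. Consequently, the variable

$$D=\zeta_{jk}\big(\varepsilon_{jk}(\pi_{jk}(h_1))-\varepsilon_{jk}(\pi_{jk}(h_0))\big)$$

equals $2$ and $-2$ with probability $\rho=p2^{-k-1}$ each, and is $0$ otherwise. Define

$$\chi=\mathbf 1_{D>0}+\frac{p-\rho}{p(1-2\rho)}\,\chi_0\,\mathbf 1_{D=0}.$$

The fraction lies in $[0,1]$ because $\rho\le p/2$ and $p\le\frac12$. Thus $\chi\in[0,1]$ and $\mathbb E\chi=p$. The variable $D$ is independent of $b$, and the terms of $Y$ with indices other than $(j,k)$ are centred and independent of $\chi$. Therefore

$$\begin{aligned}\mathbb E[\chi W]&=(p-\rho)qd+10q\rho2^{-j}\\&\ge pqd+8q\rho2^{-j}\\&=pq\big(d+4\cdot2^{-j-k}\big)\ \ge\ pq(d+e),\end{aligned}$$

where we used $d<2^{1-j}$ and then $e<4\cdot2^{-j-k}$. This proves (8), and with it the inequality of the lemma in both cases.

For the Rademacher form, write $\sigma_i=2(b_i-\frac12)$, apply the symmetric case to $c/2$, and multiply by two. The remainder is $195\sqrt{M/2}\le138\sqrt M$. □
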